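# Partial Observations Create a Statistical-Computational Gap in Seriation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In statistical seriation, one denoises a matrix whose rows are all monotone in the same unknown ordering of the columns. When entries are sampled uniformly and the noise is independent, the minimax rate is known to be attainable in polynomial time. We consider a fixed pattern of observed entries, as in peer review, and find a gap. Least squares attains the fast rate on every pattern. We construct patterns on which no polynomial estimator does, even at degrees above every power of the logarithm of the dimension. With $m$ observations per row and $m^{2/3}$ per column, the squared errors under sub-Gaussian noise are about $m^{-2/3}$ for least squares and at least about $m^{-13/24}$ for polynomials. With independent noise, nearly monotone matrices and $m$ observations per row and column, we prove a lower bound with exponent $1/2$, which a semidefinite program matches. Under full observations, a polynomial-time algorithm removes both gaps.

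## 1 INTRODUCTION

Suppose that reviewers agree on the ordering of a set of papers, but each reports scores on a personal scale. The matrix of expected scores then has monotone rows after one permutation of its columns. Flammarion et al. [2019] showed that least squares estimates such a matrix at nearly the minimax rate. Pilliat et al. [2023] attained this rate in polynomial time, assuming uniform sampling, independent noise and exact monotonicity.

Reviewer assignments are not uniform samples. Dhull et al. [2021] therefore posed the least-squares problem for an arbitrary set of observed entries and proposed a gradient heuristic for it. They closed with two problems: characterizing the statistical-computational gap, and handling matrices that subjectivity makes only partly monotone. We address both in their setting of arbitrary patterns.

### 1.1 PROBLEM FORMULATION

Let $d\ge2$. Let $\mathcal M$ be the set of matrices in $[0,1]^{n\times d}$ whose rows are non-decreasing in a common ordering of the columns. For an unknown $A^*\in[0,1]^{n\times d}$, we observe $Y=A^*+Z$ on a fixed, known *pattern* $\Omega\subseteq[n]\times[d]$. The noise is centered and sub-Gaussian in the sense of Flammarion et al. [2019]:
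$$\mathbb E\exp\langle U,Z\rangle\le\exp(\|U\|_F^2/2)\quad\text{for all }U.\tag{1}$$

The row and column *loads* are $m=|\Omega|/n\ge1$ and $D=|\Omega|/d$. Write $\|B\|_\Omega^2=\sum_{e\in\Omega}B_e^2$. The risk and the approximation error are
$$\mathcal R(\widehat A)=\frac{\mathbb E\|\widehat A-A^*\|_\Omega^2}{|\Omega|},\qquad \omega=\min_{A\in\mathcal M}\frac{\|A-A^*\|_\Omega^2}{|\Omega|}.$$
The least-squares estimator $\widehat A_{\rm LS}$ minimizes $\|A-Y\|_\Omega^2$ over $\mathcal M$.

An estimator has *degree* $\ell$ if each of its entries is a polynomial of degree at most $\ell$ in the observations. Its coefficients may depend arbitrarily on $\Omega$, and its output need not lie in $\mathcal M$. Failure at polylogarithmic degree is a standard form of evidence against polynomial-time algorithms.

### 1.2 OUR CONTRIBUTIONS

**A gap for monotone matrices** Least squares has risk $\widetilde O(m^{-2/3}+D^{-1})$ on every pattern. On our patterns, low-degree estimators have risk at least $m^{-1/8-\varepsilon}D^{-5/8}$ (Theorem 2). This gives a gap whenever $D=m^\kappa$ with $1/3<\kappa<13/15$.

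**A matching exponent for nearly monotone matrices** For $D=m$, least squares has risk $O(\omega)+\widetilde O(m^{-2/3})$, and a semidefinite program has risk $\omega+\widetilde O(m^{-1/2})$. No low-degree estimator improves the exponent $1/2$, even with independent noise and a polylogarithmic factor in front of $\omega$ (Theorem 3).

**No gap under full observations** We give a polynomial-time estimator that attains the fast rate under full observations, allowing both misspecification and any noise satisfying (1) (Theorem 5). Thus neither of these features causes a gap by itself.

## 2 OUR PROPOSED CONSTRUCTION

We build a pattern that has many large submatrices containing unusually few observations, and we place the signal in one of them.

**Parameters** Fix $\delta\in(0,1/100)$. Let $2\le D\le m$ be integers, with $m$ sufficiently large, and let $\alpha\in[D^{-1/2},1]$. Set
$$h=\lceil e^{1/\delta}\rceil,\qquad L=h^2,\qquad Q=L^2m,\qquad \ell=\lfloor m^\delta\rfloor.$$
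Let $k$ be the least integer such that $\theta=h^{-k}$ satisfies $\alpha\sqrt{mD}\,\theta^2\le m^{-5\delta}$. Then
$$\theta\le m^{-5\delta/2}\alpha^{-1/2}(mD)^{-1/4}\le h\theta.\tag{2}$$
It follows that $m^{-0.6}\le\theta\le m^{-1/4}$, $k=\Theta(\log m)$ and $e^k\le m^\delta$. Also set
$$K_0=Q^{k(L-h)},\qquad\Gamma=m^8K_0,\qquad g=\Big\lceil\frac{4\log\Gamma}{\delta\log m}\Big\rceil,\qquad\nu=\Gamma^4m^{2g}.$$
The dimensions are $n=D\nu$ and $d=m\nu$. We have $g=\Theta(\log m)$ and $\log(nd)=O(\log^2m)$. Constants in the lower bounds may depend on $\delta$.

**The pattern** A random *row type* $x$ consists of $k$ lists, each containing $L$ independent uniform keywords from $[Q]$. A random *column type* $y$ is generated in the same way, after which a uniformly random set of $h$ positions is erased in each list.

Let $K(x,y)=K_0$ if $x$ and $y$ agree in all unerased positions, and let $K(x,y)=0$ otherwise. This is the density of the pair (a row type, its random erasure) relative to independent types. In particular, $K$ has mean one in each argument.

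Give all rows and columns independent types. Include each entry $(i,j)$ independently with probability $K(x_i,y_j)/\nu$. Viewing the entries as edges of a bipartite graph, delete every edge that lies on a cycle shorter than $g$. The pattern $\Omega$ is a fixed typical outcome, selected in Lemma 7.

**The signal** Choose a uniformly random set $V\subset[Q]$ of $Q/L$ *marked* keywords. A row is *active* if each of its lists contains exactly one marked entry. A column is *active* if it contains none. Let $S$ and $T$ be the sets of active rows and columns.

Independently draw $\chi_i\sim\mathrm{Bernoulli}(\alpha)$ and i.i.d. centered variables $\xi_j\in[-1,1]$. Define
$$X_{ij}=\mathbf 1\{i\in S,\ j\in T\}\,(\chi_i-\alpha)\,\xi_j.\tag{3}$$
Replacing $\chi_i-\alpha$ by $\chi_i$ makes all rows nonnegative multiples of one vector, and hence monotone in a common ordering.

The intuition is as follows. Up to factors $m^{O(\delta)}$, the sets $S$ and $T$ have full size, but $S\times T$ holds only a fraction $\theta$ of the observations. An estimator that knew $V$ could discard the others. Without $V$, the signal's singular value $\theta\sqrt{\alpha mD}$ lies below the spectral threshold $(mD)^{1/4}$.

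## 3 RELATED WORK

**Seriation and estimation under monotonicity** Flammarion et al. [2019] prove oracle inequalities for least squares under (1) with full observations. Pilliat et al. [2023], building on Liu and Moitra [2020], attain the minimax rate efficiently. Our algorithm shares their idea of ignoring rows that are flat on a block of columns before taking a spectral step. Pananjady et al. [2020] study pairwise comparisons on fixed graphs, where their obstruction is statistical and concerns unobserved entries.

**Computational lower bounds** For permutation-based models, hardness is known for adaptation [Pananjady and Samworth, 2020] and for banded similarity matrices [Even et al., 2025]. Hardt et al. [2014] prove hardness of matrix completion on worst-case patterns when the output must have low rank. We impose no such restriction and ask only for denoising of the observed entries.

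We use the low-degree framework of Hopkins and Steurer [2017] and Schramm and Wein [2022]. Our subgraph count follows the logic of cycle counting in block models. Concealing a signal with a negative covariance perturbation is related to the quiet planting of Bandeira et al. [2020]. Low-degree bounds remain evidence rather than proofs of hardness, and general forms of the low-degree conjecture have counterexamples [Buhai et al., 2025].

**Estimation on arbitrary patterns** Max-norm estimators attain slow rates under general sampling [Srebro and Shraibman, 2005; Cai and Zhou, 2016]. The logarithmic max-norm of triangular matrices is classical, and Hazan et al. [2012] use such a bound to learn orderings.

## 4 THEORETICAL PROPERTIES

We first record two benchmarks. They follow from standard arguments, given in Appendix E.

**Proposition 1.** *There is a universal constant $C$ such that, for every $\Omega$, every $A^*$ and every noise satisfying (1),*
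$$\mathcal R(\widehat A_{\rm LS})\le2\omega+C\log d\,(m^{-2/3}+D^{-1}).$$
*An estimator computed by semidefinite programming has risk at most $\omega+C\log d\,(m^{-1/2}+D^{-1/2})$.*

### 4.1 THE MONOTONE SETTING

**Theorem 2.** *Fix $\kappa\in(1/3,1]$ and $\varepsilon>0$. There is $\delta>0$ such that, for all large $m$ and $D=\lceil m^\kappa\rceil$, some pattern with loads $(1+o(1))m$ and $(1+o(1))D$ and with $\log(nd)=O(\log^2m)$ has the following property. For every estimator of degree at most $m^\delta$, there are $A^*\in\mathcal M$ and noise satisfying (1) such that*
$$\mathcal R(\widehat A)\ge m^{-1/8-\varepsilon}D^{-5/8}.$$
*Moreover, each $Y_{ij}$ is Bernoulli with mean $A^*_{ij}$, and different columns are independent.*

Appendix C contains the proof. For $\kappa=2/3$, the bound is of order $m^{-13/24-\varepsilon}$, whereas least squares has risk $O(m^{-2/3}\log^2m)$. For small $\varepsilon$, both the ratio of these risks and the excluded degree are at least $\exp(c\sqrt{\log(nd)})$.

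The noise is weakly dependent within each column. Its covariance differs from that of independent Bernoulli noise by $o(1)$ in operator norm.

### 4.2 THE NEARLY MONOTONE SETTING

**Theorem 3.** *Fix $\gamma\in[0,1/3]$ and $\varepsilon>0$. There is $\delta>0$ such that, for all large $m$, some pattern with $n=d$, both loads $(1+o(1))m$ and $\log d=O(\log^2m)$ has the following property. For every estimator of degree at most $m^\delta$, there is $A^*\in[0,1]^{n\times d}$ such that, under independent Bernoulli observations,*
$$\mathcal R(\widehat A)\ge m^\gamma\omega+m^{-(1+\gamma)/2-\varepsilon}.$$

Appendix B contains the proof. Taking $\gamma$ and $\varepsilon$ small rules out every low-degree guarantee of the form $\operatorname{polylog}(d)\,(\omega+m^{-\beta})$ with $\beta>1/2$. Proposition 1 attains $\beta=1/2$ efficiently and $\beta=2/3$ by exhaustive search.

The next result connects both theorems to estimators that are not polynomials. Let $\mathbb Q$ be the uniform law on $\{0,1\}^\Omega$.

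**Proposition 4.** *For the pattern in either theorem, there is a law $\mathbb P$ on $\{0,1\}^\Omega$ with two properties.*

*(a) Every polynomial $f$ of degree at most $m^\delta$ satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le m^{-c\log m}\sqrt{\operatorname{Var}_{\mathbb Q}f}$.*

*(b) Suppose an arbitrary estimator has risk below the theorem's bound on every instance the theorem allows. One call to it, plus linear time, gives a test that accepts with probability at least $1/m$ under $\mathbb P$ and at most $e^{-n/2}$ under $\mathbb Q$.*

Appendix D contains the proof. It uses the familiar reduction from testing to estimation by holding out observations.

### 4.3 FULL OBSERVATIONS

**Theorem 5.** *Let $\Omega=[n]\times[d]$. There is a polynomial-time estimator $\widehat A\in\mathcal M$ such that, for every $A^*$ and every noise satisfying (1),*
$$\mathcal R(\widehat A)\le C\log^2(nd)\,\omega+C\log^{10}(nd)\,(d^{-2/3}+n^{-1}).$$

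Appendix F gives the algorithm and its analysis. Applied block by block, it also covers the pattern made of $\nu$ disjoint complete $D\times m$ blocks. That pattern has the same dimensions as our hard pattern, and asymptotically the same loads. The gap is therefore due to the arrangement of the observations.

## 5 CONCLUSIONS AND DISCUSSION

The guarantee for least-squares seriation depends on the pattern only through its loads. The performance of low-degree estimators also depends on its geometry. This is evidence that no efficient surrogate for least squares, including that of Dhull et al. [2021], inherits its guarantees on all patterns.

Our results have three limits. First, the unconditional lower bounds concern polynomials, and we do not derive them from a standard complexity assumption. Second, the hard patterns are sparse and have no short cycles or repeated entries. The gap is polynomial in the load but subpolynomial in the dimension. Third, Theorem 2 uses weakly dependent noise and Theorem 3 uses approximate monotonicity. The case of exact monotonicity together with fully independent noise remains open on arbitrary patterns.

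## A PROPERTIES OF THE CONSTRUCTION

### A.1 TYPES

For two marked sets $V,V'$, let $K_{V,V'}(x,y)$ equal $K(x,y)$ when $x$ and $y$ are active for both sets, and zero otherwise. We regard it as an operator between the $L^2$ spaces of row and column types.

**Lemma 6.** *(a) Fix $V$, and let $y$ be a random erasure of a random row type $x$. Both are active with probability at least $m^{-\delta}\theta$. Given any active $y$, the type $x$ is active with probability at most $\theta$.*

*(b) If $|V\cap V'|\le2m$, then $\|K_{V,V'}\|_{\rm op}\le\lambda:=2^k\theta^2$.*

*Proof.* Given the marked sets, the lists are independent. Probabilities and operator norms multiply over lists, so we consider a single list.

(a) The list has exactly one marked entry with probability $(1-1/L)^{L-1}\ge1/e$. That entry is erased with probability $1/h$. Since $e^k\le m^\delta$, the first claim follows. Given an active $y$, one of the $h$ erased entries must be marked, which has probability at most $h/L=1/h$.

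(b) The kernel $K_{V,V'}^*K_{V,V'}$ on column types is symmetric and nonnegative, so its norm is at most its largest row integral. To bound this integral, start from a doubly active $y$, refill its erased positions uniformly, and erase again. Both new types must be doubly active.

Suppose the refill places the two marks at distinct positions. This has probability at most $h^2/L^2$, and both marks are then erased with probability at most $h^{-2}$. Otherwise it places them at one position. This has probability at most $h\cdot2/L^2$, and that position is then erased with probability $1/h$. The total is at most $3h^{-4}$, so the norm for one list is at most $2h^{-2}$. ∎

### A.2 THE PATTERN

Identify a set of edges $F$ with the graph it spans. A *leaf* is a vertex of degree one. Let $v_1(F)$ be the number of rows in $F$, and define
$$w(F)=\alpha^{v_1(F)}\Pr_V(F\subseteq S\times T),\qquad W_t=\sum_{\substack{F\subseteq\Omega,\ |F|=t\\ F\text{ has at most one leaf}}}w(F)^2 .$$
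Let $\bar p=|\Omega|^{-1}\sum_{e\in\Omega}\Pr_V(e\in S\times T)$.

**Lemma 7.** *The types and the pattern can be fixed so that the following hold.*

*(i) $|\Omega|=(1+o(1))mD\nu$ and $\bar p\ge m^{-\delta}\theta/2$.*

*(ii) $W_t=0$ for $1\le t<g$, and $W_t\le m^{-2\delta t}$ for $g\le t\le2\ell$.*

*(iii) Suppose $\alpha\theta D\ge m^{2\delta}$. With probability at least $1-\exp(-m^{2\delta}/2)$ over $(V,\chi)$, every active column has at most $6\theta D$ active neighbors, and at most $6\alpha\theta D$ of them have $\chi_i=1$.*

*Proof.* We show that each property holds with probability $1-o(1)$.

**(i)** Before deletion, consider the number of edges and the sum of their probabilities of lying in $S\times T$. The first has mean $mD\nu$. By Lemma 6(a), the second has mean at least $mD\nu\cdot m^{-\delta}\theta\ge\nu$. Terms that share no row or column are independent, so both variances are at most
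$$ndK_0/\nu+nd(n+d)K_0^2/\nu^2\le3m^3K_0^2\nu=o(\nu^2).$$
The expected number of cycles of length $2b$ is at most $(mD)^bK_0$. Indeed, bound one factor $K$ by $K_0$, and the remaining path integrates to one. The expected number of deleted edges is thus at most $g^2m^gK_0=o(\nu)$. Chebyshev's and Markov's inequalities give (i).

**(ii)** If a graph has at most one leaf, each of its components contains a cycle. Hence $W_t=0$ for $t<g$.

Let $g\le t\le2\ell$. Express the squared probability in $w(F)^2$ using independent copies $V,V'$. The overlap $|V\cap V'|$ is hypergeometric with mean $m$, so it exceeds $2m$ with probability at most $e^{-m/3}$. Such pairs contribute at most $e^{-m/3}(nd)^t\le m^{-3\delta t}$. Fix any other pair.

Consider an isomorphism type $H$ of a bipartite graph with $t$ edges, girth at least $g$ and at most one leaf. Suppose it has $v_1$ rows and $v_2$ columns. Then $s=t-v_1-v_2\ge0$ and $v_1,v_2\le(t+1)/2$. Let $I(H)$ be the expectation of the product of $K_{V,V'}$ over the edges of $H$, with independent types at its vertices. Since $D\alpha^2\ge1$, the expected contribution of $H$ is at most
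$$n^{v_1}d^{v_2}\nu^{-t}\alpha^{2v_1}I(H)=(D\alpha^2)^{v_1}m^{v_2}\nu^{-s}I(H)\le m(\alpha\sqrt{mD})^t\nu^{-s}I(H).\tag{4}$$

Cut $H$ at every vertex whose degree is not two, and at one vertex of each component that is a cycle. This splits its edges into $q$ paths, some possibly closed. We have $\sum_z(\deg z-2)=2s$ and at most one leaf, so the degrees that are at least three sum to at most $6s+3$. There are at most $t/g$ cycle components. Therefore
$$q\le3s+2+t/g.$$
Listing the endpoints and length of each path determines $H$. At most $(4t^3)^q$ isomorphism types therefore have $q$ paths.

Fix the types at the cut vertices. Every section of $K$ has squared $L^2$ norm $K_0$. By Lemma 6(b), a path of length $b\ge2$ integrates to at most $K_0\lambda^{b-2}$. The same bound holds for $b=1$ because $\lambda\le1$. Thus $I(H)\le\lambda^t(K_0/\lambda^2)^q$.

Our parameters satisfy $4t^3K_0/\lambda^2\le\Gamma$ and $\alpha\sqrt{mD}\,\lambda\le m^{-4\delta}$. Summing (4) over $H$ gives at most
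$$m^{1-4\delta t}\sum_{s\ge0}2\nu^{-s}\Gamma^{3s+2+t/g}\le m^{-4\delta t}\Gamma^{3+t/g}\le m^{-4\delta t}\Gamma^{4t/g}\le m^{-3\delta t}.$$
So $\mathbb EW_t\le2m^{-3\delta t}$. By Markov's inequality, (ii) fails with probability at most $\sum_{t\ge g}2m^{-\delta t}=o(1)$.

**(iii)** Condition on $V$ and on the type of an active column. Before deletion, the two counts are binomial, with means at most $\theta D$ and $\alpha\theta D$ by Lemma 6(a). A binomial variable exceeds $b$ with probability at most $2^{-b}$ when $b$ is at least six times its mean. The failure probability, averaged over the construction, is thus at most $2d\cdot2^{-6m^{2\delta}}\le\exp(-m^{2\delta})$. Markov's inequality finishes the proof. ∎

### A.3 POLYNOMIALS

Fix the pattern of Lemma 7. Given the signal $X$ of (3), let $(\sigma_e)_{e\in\Omega}$ be independent signs with means $X_e$.

**Lemma 8.** *Let $\mathcal E$ be any event, possibly on an enlarged probability space, with $\Pr(\mathcal E^c)\le\exp(-m^{3\delta/2})$. For every $e\in\Omega$ and every polynomial $f$ of degree at most $\ell$,*
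$$\mathbb E[(f(\sigma)-X_e)^2\mathbf 1_{\mathcal E}]\ge\tfrac12\mathbb EX_e^2-m^{-3}.$$

*Proof.* Write $\sigma_F$ and $X_F$ for products over $F$. Let $\|\cdot\|_p$ denote norms under uniform signs. We use Bonami's inequality: $\|f\|_p\le(p-1)^{\deg(f)/2}\|f\|_2$ for $p\ge2$ [O'Donnell, 2014, Chapter 9].

*The second moment.* We have $\mathbb E\sigma_F=\mathbb EX_F$. This vanishes if $F$ has a leaf, because the row and column factors are centered. Otherwise its absolute value is at most $w(F)$, since $\mathbb E|\chi_i-\alpha|^b\le\alpha$ for $b\ge2$.

Hence $\phi_t=\sum_{|F|=t}(\mathbb EX_F)\sigma_F$ satisfies $\|\phi_t\|_2^2\le W_t$. Since $f^2$ has degree at most $2\ell$, the inequalities of Hölder and Bonami give
$$\big|\mathbb Ef^2-\|f\|_2^2\big|\le\sum_{t=1}^{2\ell}\|f\|_{2+2/\ell}^2\|\phi_t\|_{\ell+1}\le8\|f\|_2^2\sum_{t=g}^{2\ell}(\ell^tW_t)^{1/2}=o(\|f\|_2^2).$$

*The correlation.* By Cauchy–Schwarz, $|\mathbb EfX_e|\le\sqrt{C_e}\,\|f\|_2$, where $C_e=\sum_{|F|\le\ell}(\mathbb EX_eX_F)^2$. The set $F=\{e\}$ contributes $(\mathbb EX_e^2)^2$. Every other nonzero term falls into one of three cases.

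- If $e\notin F$, then $F\cup\{e\}$ has no leaf, and the term is at most $w(F\cup\{e\})^2$.
- If $e$ is an isolated edge of $F$, then $F\setminus\{e\}$ has no leaf, and the term is at most $w(F\setminus\{e\})^2$.
- If $e\in F$ is not isolated, then $F$ has at most one leaf, and the term is at most $w(F)^2$.

Thus $C_e\le(\mathbb EX_e^2)^2+3\sum_{t\le2\ell}W_t$, and the sum is at most $2m^{-2\delta g}=o(m^{-3})$. Also $\mathbb EX_e^2\le1/h\le1/4$, because $e\in S\times T$ requires a mark among the $h$ erased keywords of the first list.

*Conclusion.* We have $\|f\|_\infty^2\le(|\Omega|+1)^\ell\|f\|_2^2$ and $\ell\log(|\Omega|+1)=o(m^{3\delta/2})$. Removing $\mathcal E^c$ therefore costs $o(\|f\|_2^2)+o(m^{-3})$. The expectation in the lemma is at least
$$\mathbb EX_e^2-2\sqrt{C_e}\,\|f\|_2+\tfrac12\|f\|_2^2-o(m^{-3})\ge\mathbb EX_e^2-2C_e-o(m^{-3}).$$
The bound on $C_e$ gives the claim. ∎

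## B PROOF OF THEOREM 3

Take $\delta<\varepsilon/6$, $D=m$ and $\alpha=m^{-\gamma}/8$. Let $\xi_j$ be uniform on $\{\pm1/2\}$. Set $A^*=(1+X)/2$ and $Y=(1+\sigma)/2$, entrywise.

Replacing $\chi_i-\alpha$ by $\chi_i$ turns $A^*$ into a member of $\mathcal M$. Averaging over the signal, we get $\mathbb E\omega\le\alpha^2\bar p/16$. Lemma 8, applied to the entries of $2\widehat A-1$, gives $\mathbb E\mathcal R\ge\alpha(1-\alpha)\bar p/32-m^{-3}$. By Lemma 7(i) and (2),
$$\mathbb E[\mathcal R-m^\gamma\omega]\ge\alpha\bar p/64\ge c\,m^{-7\delta/2}m^{-(1+\gamma)/2}.$$
Some realization of $A^*$ attains at least this average. ∎

## C PROOF OF THEOREM 2

We show that the observations of Lemma 8 can also be generated, up to a negligible event, from an exactly monotone matrix.

Take $\alpha=m^{1/4}D^{-3/4}$. Then $D^{-1/2}\le\alpha\le m^{-(3\kappa-1)/4}$. Choose $\delta<\min\{\varepsilon/6,(3\kappa-1)/40\}$. By (2),
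$$\alpha\theta D\ge h^{-1}m^{-5\delta/2}\alpha^{-1/2}\ge m^{2\delta},\qquad\alpha^{3/2}\theta D\le m^{-5\delta/2}.\tag{5}$$
Let $\mathcal G$ be the event in Lemma 7(iii). Set $\eta=m^{-\delta}$, and let $\operatorname{clip}$ denote entrywise projection onto $[-1/2,1/2]$.

For each column $j$, define three vectors indexed by its observed rows:
$$a_i=\mathbf 1\{i\in S,\ j\in T\},\qquad u_i=\chi_ia_i,\qquad v=u-\alpha a.$$
On $\mathcal G$, (5) gives
$$\|vv^\top-uu^\top\|_{\rm op}\le2\alpha\|u\|\|a\|+\alpha^2\|a\|^2\le18\alpha^{3/2}\theta D\le1.$$
Let $\Sigma_j=I+vv^\top-uu^\top$ on $\mathcal G$, and let $\Sigma_j=I$ otherwise. In both cases $0\preceq\Sigma_j\preceq2I$.

**The monotone model** Given $(V,\chi)$, independently draw $z_j'\sim N(0,1)$ and $G_j'\sim N(0,\Sigma_j)$ for every column. Set
$$X^+_{ij}=\mathbf 1\{i\in S,\ j\in T\}\,\chi_i\operatorname{clip}(\eta z_j'),\qquad A^*=(1+X^+)/2\in\mathcal M.$$
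Draw conditionally independent Bernoulli observations $Y$ with means $P=A^*+\operatorname{clip}(\eta G')/2$.

Condition on $(V,\chi,z')$. The columns of $Y$ are independent, and $\mathbb EY=A^*$ by symmetry. The variable $\langle U,P-A^*\rangle$ is a centered, $(\eta\|U\|_F/\sqrt2)$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and Hoeffding's lemma give
$$\mathbb E\exp\langle U,Y-A^*\rangle\le\exp\big((\eta^2/4+1/8)\|U\|_F^2\big).$$
So (1) holds. The covariance of $Y$ differs from the independent one by the off-diagonal part of $\operatorname{Cov}(P)$, which has norm at most $\eta^2$. It now suffices to bound the risk from below on average over $(V,\chi,z')$.

**The coupling** Independently draw $z_j\sim N(0,1)$ and $G_j\sim N(0,I)$. Define $X$ by (3) with $\xi_j=\operatorname{clip}(\eta z_j)$. Draw signs $\sigma$ with conditional means $X+\operatorname{clip}(\eta G)$. After integrating out $G$, this is exactly the model of Lemma 8.

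On $\mathcal G$, both $vz_j+G_j$ and $uz_j'+G_j'$ have law $N(0,I+vv^\top)$. Given $(V,\chi)\in\mathcal G$, couple the two models so that these vectors are equal for every $j$.

Let $\mathcal E$ be the event that $\mathcal G$ holds and clipping changes no value in either model. Gaussian tails and Lemma 7(iii) give $\Pr(\mathcal E^c)\le\exp(-m^{3\delta/2})$. On $\mathcal E$ the conditional means agree, so we may also arrange that $\sigma=2Y-1$ there.

The two signals are close under this coupling. On $\mathcal G$, the vector $vz_j-uz_j'=G_j'-G_j$ lies in the span of $u$ and $a$. The projections of $G_j'$ and $G_j$ onto this span have expected squared norms at most $4$ and $2$. Hence
$$\mathbb E[\|X-X^+\|_\Omega^2\mathbf 1_{\mathcal E}]\le12\eta^2d.\tag{6}$$

**The risk** Let $f=2\widehat A-1$. We have $\|f-X^+\|_\Omega^2\ge\frac12\|f-X\|_\Omega^2-\|X-X^+\|_\Omega^2$. Lemma 8 and (6) yield
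$$4\,\mathbb E\mathcal R\ge\tfrac14\alpha(1-\alpha)\bar p\,\mathbb E\xi_1^2-m^{-3}-13\eta^2/D.$$
Here $\mathbb E\xi_1^2=(1-o(1))\eta^2$, and $\alpha\bar pD\ge m^\delta/2$ by (5). The first term therefore dominates. By (2),
$$\mathbb E\mathcal R\ge c\,m^{-11\delta/2}\alpha^{1/2}(mD)^{-1/4}=c\,m^{-11\delta/2}m^{-1/8}D^{-5/8}.\qquad∎$$

## D PROOF OF PROPOSITION 4

In both preceding proofs, $|\xi_j|\le1/2$. Identify bits with signs, and let $\mathbb P$ be the law in Lemma 8 with signal $2X$. Cauchy–Schwarz bounds the difference in (a) by $(\sum_{t\le\ell}W_t)^{1/2}\sqrt{\operatorname{Var}_{\mathbb Q}f}$. Lemma 7(ii) gives (a).

For (b), project the estimator's entries onto $[0,1]$ and put $\widehat X=2\widehat A-1$. On signs with mean $X$, it satisfies
$$\mathbb E\|\widehat X-X\|_\Omega^2\le\tfrac14\mathbb E\|X\|_\Omega^2.$$
Indeed, the ratio of these two expectations is at most $1/7+o(1)$ by the calculations of Appendix B, and is $o(1)$ by the coupling and (6) in Appendix C. In both cases, $\mathbb E\|X\|_\Omega^2\ge m^{-0.9}|\Omega|$.

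Given test data $\sigma$, draw independent fair bits $b_e$. Replace $\sigma_e$ by a fresh uniform sign whenever $b_e=1$, and call the result $\tilde\sigma$. Under $\mathbb P$, it has conditional mean $X$. Compute $\widehat X$ from $\tilde\sigma$, and accept if
$$\Phi=\sum_{e\in\Omega}\big(b_e\sigma_e\widehat X_e-\widehat X_e^2/3\big)\ge|\Omega|/m.$$

Under $\mathbb Q$, the held-out signs are uniform given $(b,\tilde\sigma)$. Thus $\mathbb E\exp(2\Phi/3)\le1$, and the acceptance probability is at most $e^{-n/2}$.

Under $\mathbb P$, Bayes' rule gives $\mathbb E[b_e\sigma_e\mid X,\tilde\sigma]=c_eX_e$, where $c_e=(1+\tilde\sigma_eX_e)^{-1}\in[2/3,2]$. Using $2X_e\widehat X_e=X_e^2+\widehat X_e^2-(X_e-\widehat X_e)^2$, we obtain
$$\mathbb E\Phi\ge\tfrac13\mathbb E\|X\|_\Omega^2-\mathbb E\|\widehat X-X\|_\Omega^2\ge m^{-0.9}|\Omega|/12.$$
Since $\Phi\le|\Omega|$, the acceptance probability is at least $m^{-0.9}/12-1/m\ge1/m$. ∎

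## E PROOF OF PROPOSITION 1

From here on, $C$ denotes a universal constant, and $A^\circ\in\mathcal M$ attains the minimum defining $\omega$.

**Lemma 9.** *Let $E$ be a real matrix with $b$ columns, whose rows are non-decreasing in a common ordering.*

*(a) If its entries lie in $[-1,1]$, then $E=U_1U_2^\top$, where every row of $U_1$ and $U_2$ has squared norm at most $C\log(2b)$.*

*(b) Its nuclear norm satisfies $\|E\|_*\le C\log^2(2b)\|E\|_F$.*

*Proof.* Sort the columns.

(a) Each row equals $-\mathbf 1$ plus twice a convex combination of indicators of final segments. Each segment is a disjoint union of $O(\log 2b)$ dyadic intervals, and each position lies in $O(\log 2b)$ dyadic intervals. Take the indicators of these intervals as the columns of $U_2$.

(b) Call $\min(j,b+1-j)$ the depth of column $j$. Monotonicity gives $|E_{ij}|\le\|E_{i\cdot}\|_2/\sqrt{\operatorname{depth}(j)}$. At most $2^{q+1}$ columns have depth in $[2^q,2^{q+1})$. On these columns, $E=\operatorname{diag}(2^{-q/2}\|E_{i\cdot}\|_2)\,E'$, where $E'$ satisfies the hypothesis of (a). The nuclear norm of a product is at most the product of the Frobenius norms. This submatrix therefore has nuclear norm at most $C\log(2b)\|E\|_F$. Sum over $q$. ∎

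**Least squares** Let $r=nm^{1/3}+d$, and take inner products over $\Omega$. For $A\in\mathcal M$, let $A_q=2^{-q}\lfloor2^qA\rfloor$. There are at most $d!\,(d+1)^{n2^q}$ such matrices, and $A_q$ determines $A_{q-1}$. Choose $q_0$ with $m^{1/3}\le2^{q_0}<2m^{1/3}$. Then $\|A-A_{q_0}\|_\Omega^2\le r$.

Define
$$\Psi_1=\sup_{A\in\mathcal M}|\langle Z,A-A_{q_0}\rangle|,\qquad\Psi_2=\max_{A\in\mathcal M}\frac{|\langle Z,A_{q_0}-A^\circ\rangle|}{\|A_{q_0}-A^\circ\|_\Omega},$$
with $0/0=0$. The sub-Gaussian maximal inequality gives $\mathbb E\Psi_2^2\le Cr\log d$ and
$$\mathbb E\Psi_1\le C\sum_{q>q_0}2^{-q}\sqrt{|\Omega|(d+n2^q)\log d}\le Cr\sqrt{\log d}.$$
Let $\Delta=\|\widehat A_{\rm LS}-A^*\|_\Omega^2$. Optimality of $\widehat A_{\rm LS}$ implies
$$\Delta\le|\Omega|\omega+2\Psi_1+2\Psi_2\big(\sqrt\Delta+\sqrt{|\Omega|\omega}+\sqrt r\big).$$
Hence $\Delta\le2|\Omega|\omega+C(\Psi_1+\Psi_2^2+r)$. Take expectations and divide by $|\Omega|$.

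**The semidefinite program** Minimize $\|A-Y\|_\Omega^2$ over all matrices that have a factorization as in Lemma 9(a) with $b=d$. This max-norm ball is semidefinite representable and contains $\mathcal M$. The squared error is at most $|\Omega|\omega+4\sup_A|\langle Z,A\rangle|$, with the supremum over the ball. Grothendieck's inequality bounds the supremum by $C\log d\,\max\langle Z,uv^\top\rangle$, with the maximum over sign vectors $u,v$. This maximum has expectation at most $C\sqrt{|\Omega|(n+d)}$. ∎

## F PROOF OF THEOREM 5

Set $N=\lceil d^{1/3}\rceil$, $r=nd^{1/3}+d$ and $\Lambda=\log(2nd)$. Let $\mathcal M_N$ consist of the matrices in $\mathcal M$ whose entries are multiples of $1/N$. Start from $B=0$, and repeat the following two steps $\lceil\log_2(nd)\rceil$ times.

A net argument and a union bound show that, with probability at least $1-1/(nd)$, all nonempty $I\subseteq[n]$ and $J\subseteq[d]$ satisfy
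$$\|Z_{I\times J}\|_{\rm op}\le\tau(I,J):=C\sqrt{(|I|+|J|)\Lambda}.$$
We work on this event. Because it is uniform over submatrices, every iteration can reuse the same data.

**Step 1: denoising** Order the columns so that $B\in\mathcal M_N$ is monotone. Each row consists of at most $N+1$ constant intervals. Split each of these into $O(\Lambda)$ dyadic intervals. For a dyadic interval $J$, let $I_J$ be the set of rows that use it.

The nonempty tiles $I_J\times J$ partition the matrix, and $\sum_J(|I_J|+|J|)\le Cr\Lambda$. With $\tau_J=\tau(I_J,J)$, we get $\sum_J\tau_J^2\le Cr\Lambda^2$.

On each tile, use singular value thresholding to compute the minimizer $\widehat E_J$ of $\|Y-B-E\|_F^2+2\tau_J\|E\|_*$. Let $\widetilde A$ equal $B+\widehat E_J$ on that tile.

Let $E_J$ be the restriction of $A^\circ-B$ to the tile. Each row of $B$ is constant there. Hence the rows of $E_J$ are monotone in the ordering of $A^\circ$, regardless of the accuracy of the current ordering, and Lemma 9(b) applies.

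As in Koltchinskii et al. [2011], compare the objectives at $\widehat E_J$ and $E_J$, and use $|\langle Z,E\rangle|\le\tau_J\|E\|_*$. Summing over tiles and applying Cauchy–Schwarz gives
$$\|\widetilde A-A^*\|_F^2\le nd\,\omega+4\sum_J\tau_J\|E_J\|_*\le nd\,\omega+C\Lambda^3\sqrt r\,\|B-A^\circ\|_F.\tag{7}$$

**Step 2: rounding** We use the following theorem of Even et al. [1998]. In a directed graph with $b$ vertices and nonnegative weights, one can find in polynomial time a vertex ordering whose backward arcs have total weight within a factor $O(\log b\log\log b)$ of the minimum.

Create a vertex for each column $j$ and for each pair $(i,q)\in[n]\times[N]$. Add arcs $(i,q)\to(i,q+1)$ with weights large enough that the algorithm never reverses them. Define
$$c_{ijq}=(q/N-\widetilde A_{ij})^2-((q-1)/N-\widetilde A_{ij})^2.$$
If $c_{ijq}>0$, add the arc $j\to(i,q)$. Otherwise add the opposite arc. In both cases its weight is $|c_{ijq}|$.

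An ordering that respects the heavy arcs defines $B'\in\mathcal M_N$ by $B'_{ij}=|\{q:(i,q)\text{ precedes }j\}|/N$. Every member of $\mathcal M_N$ arises in this way. Since $c_{ijq}$ increases with $q$, telescoping gives
$$\|B'-\widetilde A\|_F^2=\text{backward weight}+\sum_{i,j}\min_{0\le q\le N}(q/N-\widetilde A_{ij})^2.$$
The last sum is nonnegative and does not depend on the ordering. The algorithm therefore returns $B'$ with
$$\|B'-\widetilde A\|_F^2\le C\Lambda^2\min_{A\in\mathcal M_N}\|A-\widetilde A\|_F^2\le C\Lambda^2\big(\|A^\circ-\widetilde A\|_F^2+r\big).\tag{8}$$
The second inequality follows by rounding $A^\circ$ to the grid, since $nd/N^2\le r$. The matrix $B'$ is the next iterate.

**Convergence** Combining (7) and (8),
$$\begin{aligned}\|B'-A^\circ\|_F^2&\le C\Lambda^2(nd\,\omega+r)+C\Lambda^5\sqrt r\,\|B-A^\circ\|_F\\&\le\tfrac12\|B-A^\circ\|_F^2+C\Lambda^2nd\,\omega+C\Lambda^{10}r.\end{aligned}$$
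The initial squared error is at most $nd$. The final iterate therefore satisfies $\|B-A^*\|_F^2\le C\Lambda^2nd\,\omega+C\Lambda^{10}r$. The exceptional event adds at most one to the expected squared error. Dividing by $nd$ proves the theorem. ∎
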